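# The Bottleneck Traveling Salesman Problem in Fixed Dimension: Quasi-Polynomial Time with High Probability under Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a deterministic exact algorithm for the symmetric *bottleneck traveling salesman problem* (BTSP) in metric spaces of bounded doubling dimension, such as the Euclidean plane. If $n$ cities are drawn independently from *any* probability distribution on such a space, the algorithm runs in quasi-polynomial time with probability at least $1-1/n$. The distribution is unknown to the algorithm, may depend on $n$, and need satisfy no regularity condition. The same holds for a worst-case instance from which each city is deleted independently with a fixed positive probability.

In both models we also construct, in polynomial time, a tour in which with high probability only polylogarithmically many edges exceed the spanning tree lower bound. Unless NP has randomized quasi-polynomial algorithms, the result for samples does not extend to the ordinary TSP, and the result for deletions does not extend to general metrics.

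## 1 Introduction

A salesman who wants the longest leg of his trip to be as short as possible will hear two opinions of his prospects. Complexity theory tells him that his problem is NP-hard, even on a flat map. Experiment tells him not to worry. LaRusic [14] studied 266 benchmark instances with up to 31,623 cities, and on all but two of them found a tour that met a simple connectivity bound.

Probability theory explains this when the cities are spread uniformly over a square. But the benchmarks include clusters, circuit layouts and the towns of entire countries, and these are far from uniform. Which distributions of cities, then, make the problem tractable? We show that, if quasi-polynomial time is allowed, all of them do.

### 1.1 Problem Definitions

An instance is a finite set $V$ of cities, each located at a point of a metric space. Several cities may share a location. The cost $c_{ij}$ is the distance between cities $i$ and $j$. Writing $\Pi(V)$ for the set of tours of $V$, the BTSP is to

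$$\begin{aligned}&\text{minimize } \max\{c_{ij}: ij\in H\}\\ &\text{subject to } H\in\Pi(V).\end{aligned}\tag{1.1}$$

The *threshold graph* $G_r$ has vertex set $V$ and an edge $ij$ whenever $c_{ij}\le r$. The optimal value is the least $r$ for which $G_r$ is Hamiltonian.

Let $\beta$ be the least $r\ge0$ for which $G_r$ has at most one component. This is the largest cost in a minimum spanning tree. The *biconnectivity bound* used in [14] is the least $r$ for which $G_r$ is biconnected. It lies between $\beta$ and the optimal value.

**Assumptions.** We fix $\lambda\ge2$ and assume that the metric space has *doubling constant* $\lambda$: every closed ball is covered by $\lambda$ closed balls of half its radius. Every norm on $\mathbb R^d$ qualifies, with $\lambda=2^{O(d)}$. Constants hidden by $O(\cdot)$ may depend on $\lambda$.

Our algorithms read only the cost matrix, and comparing a cost with another cost or its half takes one step. Instances with fewer than three cities are regarded as trivial. *Quasi-polynomial* means $\exp((\log n)^{O(1)})$.

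**Definition 1.** We consider two kinds of random instance, each with a parameter $\Lambda$.

(a) A *sample* consists of $n\ge3$ cities drawn independently from one arbitrary Borel probability distribution, which may depend on $n$. Here $\Lambda=4\ln n$.

(b) Let $0<\delta\le1/4$. A *$\delta$-thinning* is obtained from an arbitrary instance with $N\ge3$ cities by deleting the cities independently, each with its own probability of at least $\delta$. Here $\Lambda=(\ln N)/\delta$.

The algorithm is not given the distribution, the deleted cities, or $\delta$. Model (b) is a smoothed analysis in the spirit of Spielman and Teng [21], with the randomness of Jaillet's probabilistic TSP [13].

### 1.2 Previous Work

Hamiltonicity is NP-complete for induced subgraphs of the square grid [10]. The BTSP in the Euclidean plane is therefore NP-hard, even to approximate within a factor below $\sqrt2$. Because of this gap, small perturbations of the coordinates do not remove the hardness.

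Parker and Rardin [18] give a 2-approximation for all metrics. De Berg et al. [5] decide Hamiltonicity of unit ball graphs in $\mathbb R^d$ in time $2^{O(n^{1-1/d})}$, which solves the Euclidean BTSP within the same bound. A worst-case bound of the form $2^{n^{o(1)}}$ would carry over to every problem in NP.

Probabilistic study of the BTSP goes back to Garfinkel and Gilbert [9]. For uniform points in a square, Díaz, Mitsche and Pérez [7] found the sharp threshold for Hamiltonicity. Balogh, Bollobás, Krivelevich, Müller and Walters [3], and Müller, Pérez-Giménez and Wormald [16], answered a question of Penrose by showing that the biconnectivity bound is exact with high probability for uniform points in a cube.

For the uniform distribution these results are sharper than ours. Their proofs use uniformity to show that sparsely populated regions are small and are surrounded by one densely populated region. An arbitrary distribution has no such structure, and we know of no earlier bound for arbitrary distributions that improves on the worst case.

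### 1.3 Contributions of this Paper

**Theorem 1.** *For every $\lambda$ there are a constant $C$ and a deterministic algorithm that returns an optimal BTSP tour for every instance in a metric space with doubling constant $\lambda$. On any sample or $\delta$-thinning in such a space, and for every $0<\varepsilon\le1/2$, its running time is at most*
$$\exp\big(\Lambda^{C}\ln(1/\varepsilon)\big)$$
*with probability at least $1-\varepsilon$.*

For example, take the hardest planar instance one can devise, and let each customer cancel with probability one percent. With high probability, the remaining instance is solved exactly in quasi-polynomial time.

The second result is a distribution-free counterpart of the observation in [14] that connectivity bounds are almost always tight.

**Theorem 2.** *For every $\lambda$ there are a constant $C$ and a deterministic polynomial-time algorithm that returns a tour with all costs at most $4\beta$ for every instance in a metric space with doubling constant $\lambda$. On any sample or $\delta$-thinning in such a space, and for every $0<\varepsilon\le1/2$, with probability at least $1-\varepsilon$ at most $\Lambda^C\ln(1/\varepsilon)$ edges of this tour cost more than $\beta$.*

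Both proofs use one graph parameter, the *fragility*, which counts disjoint vertex sets with few neighbours. It is defined in Section 2. Section 3 shows that a threshold graph of fragility $\kappa$ can be tested for Hamiltonicity in time $n^{O(\kappa)}$. Section 4 shows that the connected threshold graphs of a random instance have polylogarithmic fragility with high probability. Section 5 discusses variations for which Theorem 1 fails.

## 2 Threshold Graphs and Lower Bounds

For a vertex set $A$, let $\Gamma(A)$ be the set of vertices outside $A$ with a neighbour in $A$. Disjoint vertex sets are *separated* if no edge joins two of them.

### 2.1 Cell Partitions

**Definition 2.** Let $\Delta\ge2$ be an integer. A *$\Delta$-cell partition* of a graph is a partition of its vertices into cliques, called *cells*, such that $Q\cup\Gamma(Q)$ meets at most $\Delta$ cells for every cell $Q$.

A cell meets at most one member of a separated family. This gives the following.

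**Observation 1.** *In a graph with a $\Delta$-cell partition, if $A_1,A_2,\dots$ are separated, then each vertex lies in at most $\Delta$ of the sets $\Gamma(A_i)$.*

The next lemma is our only use of the doubling property.

**Lemma 1.** *Every threshold graph $G_r$ has a $\lambda^3$-cell partition, and one can be found in polynomial time.*

*Proof.* Choose a maximal set of cities, called centres, with pairwise distances greater than $r/2$. Assign each city to a centre within distance $r/2$. The cities assigned to one centre form a clique. If $r=0$, these cliques are separated.

If $r>0$, the centres of two adjacent cells are within distance $2r$. A ball of radius $2r$ is covered by $\lambda^3$ balls of radius $r/4$, and each of these contains at most one centre. □

### 2.2 Fragility

**Definition 3.** For an integer $M\ge1$, the *fragility* $\kappa_M(G)$ is the largest number of pairwise disjoint nonempty vertex sets $A$ with $|\Gamma(A)|\le M$.

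Adding edges cannot increase the fragility, so
$$\kappa_M(G_r)\le\kappa_M(G_{r'})\quad\text{whenever } r\ge r'.\tag{2.1}$$

For fixed $M$, the fragility $\kappa\ge1$ of a graph on $n$ vertices can be computed in time $n^{O(\kappa)}$. Indeed, each set $A$ in Definition 3 may be replaced by a component of $G-\Gamma(A)$ that it contains. This leaves $n^{O(1)}$ candidate sets. We search for $j$ disjoint candidates for $j=1,2,\dots$ until the search fails.

### 2.3 The Biconnectivity Bound

The exactness result of [3, 16] does not hold in the generality of Definition 1.

**Observation 2.** *There are distributions on the Euclidean plane for which, with probability bounded away from zero as $n\to\infty$, the optimal value of a sample is at least $\sqrt2$ times its biconnectivity bound.*

*Proof.* Give mass $1/n$ to each of the twelve integer points on the boundary of $[0,4]\times[0,2]$, and the remaining mass to $(2,1)$. With probability tending to $e^{-12}$, each boundary point is drawn exactly once. Then $G_1$ is biconnected, but deleting $(2,0)$ and $(2,2)$ leaves three components. So $G_1$ is not Hamiltonian, and the next larger cost is $\sqrt2$. □

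## 3 An Exact Threshold Algorithm

The goal of this section is the following feasibility oracle. No randomness is involved.

**Theorem 3.** *For every $\Delta$ there is an $M$ with the following property. Given a graph $G$ on $n\ge3$ vertices with a $\Delta$-cell partition, one can find a Hamiltonian cycle, or decide that none exists, in time $n^{O(\kappa_M(G))}$.*

We will guess $O(\kappa_M(G))$ edges and construct the rest of the cycle in polynomial time. Fix the constants
$$t=2(\Delta^2)^{\Delta^2+1},\qquad \gamma=4t+16\Delta^2+1,\qquad a=4\gamma,\qquad b=6\Delta a,\qquad M=\Delta b,$$
and write $\kappa=\kappa_M(G)$.

### 3.1 Groups and Strands

We begin by absorbing sparse cells into dense ones, as in the tessellation arguments of [3, 7].

A cell is *heavy* if it has at least $a$ vertices, and *light* otherwise. If a vertex of a light cell has at least $b$ neighbours in some cell, we *attach* it to one such cell, which is necessarily heavy. The other vertices of light cells are *loose*.

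Let $w$ be the number of loose vertices. Each has degree less than $\Delta b=M$, so
$$w\le\kappa.\tag{3.1}$$
If there is no heavy cell, then $n=w\le\kappa$ and Theorem 3 follows by trying all tours. Until Section 3.4 we assume that a heavy cell exists.

A *group* is a heavy cell together with the vertices attached to it. Fewer than $\Delta a$ vertices are attached to any one cell. Each cell meets at most $\Delta$ groups, and hence
$$Q\cup\Gamma(Q)\text{ meets at most }\Delta^2\text{ groups, for every cell }Q.\tag{3.2}$$
An edge is *external* unless both its ends lie in the same group.

**Definition 4.** A *path system* is a set $F$ of external edges that forms vertex-disjoint paths and gives every loose vertex degree two. Its maximal paths with at least one edge are its *strands*. It is *admissible* if at most $2\Delta$ of its edges have an end in any given heavy cell.

Both ends of a strand lie in groups. Let $\mathcal P$ be a partition of the groups into *blocks*, where we identify a block with the union of its groups. The multigraph $F/\mathcal P$ has one node for each block. For each strand it has one edge, possibly a loop, joining the blocks that contain the ends of the strand.

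We say that $F$ *links* $\mathcal P$ if $F/\mathcal P$ is connected and all its degrees are even. In that case $F$ also links every coarser partition. Let $\mathcal P_0$ be the partition into single groups.

The exchange in the next proof is the one used by Ito and Kadoshita [11].

**Lemma 2.** *If $G$ is Hamiltonian, then some admissible path system links $\mathcal P_0$.*

*Proof.* Take a Hamiltonian cycle $H$ with as few edges between different cells as possible, and orient it. Suppose three of its edges join the same two cells. Two of them, say $uv$ and $u'v'$, run in the same direction. Replacing them by $uu'$ and $vv'$ gives a Hamiltonian cycle with fewer edges between cells, a contradiction. So at most $2\Delta$ edges of $H$ leave any cell. As $a>2\Delta$, every heavy cell contains an edge of $H$.

The external edges of $H$ therefore form an admissible path system $F$. If $F$ is empty, there is only one group and we are done. Otherwise $H$ alternates between strands and paths inside groups, and every group contains at least one such path. This gives an Euler tour of $F/\mathcal P_0$ through all its nodes. □

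**Lemma 3.** *Suppose a path system $F$ links $\mathcal P_0$, and at most $2\Delta+2\Delta^2$ of its edges have an end in any given heavy cell. Then a Hamiltonian cycle of $G$ can be constructed from $F$ in polynomial time.*

*Proof.* Temporarily complete each group to a clique, and call the added edges *false*. An Euler tour of $F/\mathcal P_0$ orders and orients the strands so that each starts in the group where its predecessor ends. Join consecutive strands inside these groups. At one junction in each group, insert the vertices of that group that lie on no strand. (If $F$ is empty, the whole vertex set is one group, and we take any cyclic order.) The result is a Hamiltonian cycle of the completed graph whose external edges are exactly $F$.

Suppose it uses a false edge $vx$ in the group of a heavy cell $Q$. One end, say $v$, is attached to $Q$. Call a vertex of $Q$ *spare* if both its neighbours on the cycle lie in $Q$. Every other vertex of $Q$ is an end of an edge of $F$, or is next on the cycle to a vertex attached to $Q$. So the number of vertices of $Q$ that are not spare is at most
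$$2\Delta+2\Delta^2+2\Delta a<b.$$
Hence $v$ is adjacent in $G$ to a spare vertex $q\in Q$. We have $q\ne x$, since $v\notin Q$.

Remove $q$ from its place on the cycle and insert it between $v$ and $x$. The only new edge that can be false is $qx$, and only if $x$ is attached. The external edges are unchanged, and the number of incidences between false edges of the cycle and attached vertices decreases. Repeating this step removes all false edges. □

### 3.2 Completing a Partial Solution

Between each pair of groups, fix a maximal matching of $G$. Let $R$ be the union of these matchings. By (3.2), every vertex has degree at most $\Delta^2$ in $R$.

For an edge set $F$, let $R_F$ be the multigraph on the groups formed by the edges of $R$ that share no vertex with an edge of $F$. Let $\mathcal P(F)$ be the partition of the groups into the maximal sets that induce $2t$-edge-connected subgraphs of $R_F$. A single group counts as such a set.

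One computes $\mathcal P(F)$ in polynomial time by starting with one class and repeatedly splitting a class along a cut with fewer than $2t$ edges. The following properties are immediate.

(P1) At most $2t|\mathcal P(F)|$ edges of $R_F$ join different blocks of $\mathcal P(F)$.

(P2) If $F'\subseteq F$, then $\mathcal P(F')$ is equal to or coarser than $\mathcal P(F)$.

We use two classical theorems, both of which can be found in [19]. By Nash-Williams and Tutte, a $2t$-edge-connected multigraph has $t$ edge-disjoint spanning trees. By Edmonds, the intersection of the independence polytopes of two matroids is integral. The trees, and a largest common independent set, can be found in polynomial time.

**Lemma 4.** *For each block $B$ of $\mathcal P(F)$, one can find in polynomial time two edge-disjoint spanning trees of $R_F[B]$ whose edges together form a matching in $G$.*

*Proof.* Properly colour the vertices of the graph $(V,R)$ with $\Delta^2+1$ colours. Suppose that $E'$ is a union of $\Delta^2j$ edge-disjoint spanning trees of $R_F[B]$, and fix a colour.

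Consider two matroids on $E'$. In the first, a set is independent if it is a union of $j$ forests of $R_F[B]$. In the second, a set is independent if it has at most one edge at each vertex of the fixed colour. This is a partition matroid, because no edge has two ends of that colour.

The vector with all entries $1/\Delta^2$ is the average of $\Delta^2$ bases of the first matroid. By the degree bound on $R$, it also lies in the independence polytope of the second. Edmonds' theorem therefore gives a base of the first matroid that is independent in the second. This base is a union of $j$ edge-disjoint spanning trees.

Start with $t$ trees and apply this step once for each colour. Two trees remain, and every vertex of $G$ meets at most one of their edges. □

We now use one tree for connectivity and the other for parity. This idea is due to Jaeger [12], and contracting such subgraphs is the basis of Catlin's reduction method [6]. Highly connected parts also stand in for cliques in [15].

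**Lemma 5.** *Given an admissible path system $F$ that links $\mathcal P(F)$, one can construct a Hamiltonian cycle of $G$ in polynomial time.*

*Proof.* For each block $B$, let $T_B$ and $T'_B$ be the trees of Lemma 4. Over all blocks, their edges form a matching that shares no vertex with $F$. Any of them may therefore be added to $F$ as new strands.

Add all the trees $T_B$. The resulting multigraph on the groups is connected. Since $B$ has even degree in $F/\mathcal P(F)$, an even number of the groups in $B$ now have odd degree. Add the subset of $T'_B$ that has odd degree at exactly these groups.

The resulting path system links $\mathcal P_0$. At most two edges were added between any pair of groups. By (3.2), at most $2\Delta^2$ added edges have an end in any given heavy cell, so Lemma 3 applies. □

### 3.3 Small Partial Solutions

We must show that the path system in Lemma 5 can be taken to be small. The difficulty is that a strand may pass through many groups and use up the vertices that would have joined them. Discarding whole strands is therefore not enough. The next lemma also cuts strands into pieces. Its last step is a standard argument about low-degree polynomials on the cube, as in [1].

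**Lemma 6.** *If an admissible path system $F$ links a partition $\mathcal P$ with $k$ blocks, then so does an admissible path system $F'\subseteq F$ with $|F'|\le2w+2k$.*

*Proof.* Let $F_0$ consist of the edges of $F$ at loose vertices, so that $|F_0|\le2w$. Take a variable $x_e\in\mathbb F_2$ for each $e\in F\setminus F_0$, and put $x_e=1$ for $e\in F_0$. For every $x$, the set $F(x)=\{e:x_e=1\}$ is an admissible path system.

For a vertex $v$, let $\chi(v)\in\mathbb F_2^{\mathcal P}$ be the unit vector of its block, or zero if $v$ is loose. Put $\partial(uv)=\chi(u)+\chi(v)$. When $\partial e$ is summed along a strand of $F(x)$, the interior vertices cancel. What remains is the incidence vector, modulo 2, of the corresponding edge of $F(x)/\mathcal P$.

Choose strands $P_1,\dots,P_{k-1}$ of $F$ that form a spanning tree of $F/\mathcal P$. Let $y_0$ be any unit vector, and define
$$y_i(x)=\sum_{e\in P_i}x_e\,\partial e,\qquad z(x)=\sum_{e\in F}x_e\,\partial e,$$
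$$p(x)=\det\big(y_0,y_1(x),\dots,y_{k-1}(x)\big)\prod_{B\in\mathcal P}\big(1+z_B(x)\big).$$
The polynomial $p$ has degree at most $2k-1$. At the all-ones point, $z=0$ and $y_1,\dots,y_{k-1}$ form a basis of the vectors of even weight. So $p$ equals 1 there.

Reduce $p$ to multilinear form using $x_e^2=x_e$. The result is nonzero. Choose one of its monomials whose set of variables is minimal under inclusion, and let $x$ be the indicator vector of that set. Then $p(x)=1$ and $|F(x)|\le2w+2k$.

Since $z(x)=0$, all degrees of $F(x)/\mathcal P$ are even. The vectors $y_1(x),\dots,y_{k-1}(x)$ are linearly independent, and $y_i(x)$ is the sum of the incidence vectors of the strands of $F(x)$ contained in $P_i$. Thus the incidence matrix of $F(x)/\mathcal P$ has rank at least $k-1$ over $\mathbb F_2$, and this multigraph is connected. Take $F'=F(x)$. □

**Lemma 7.** *Let $F$ be an edge set and let $k=|\mathcal P(F)|$. If $|F|\le2w+2k$, then $k\le2\kappa$.*

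*Proof.* By (3.1) we may assume $k>w$. Then the edges of $F$ cover at most $8k$ vertices, so at most $8\Delta^2k$ edges of $R$ are missing from $R_F$. By (P1), at most $(2t+8\Delta^2)k$ edges of $R$ join different blocks. Let $X$ consist of the ends of these edges and the loose vertices. Then $|X|\le\gamma k$.

The matchings that make up $R$ are maximal, so every edge of $G$ between different blocks has an end in $X$. The sets $B\setminus X$, for $B\in\mathcal P(F)$, are therefore separated, and $\Gamma(B\setminus X)\subseteq X$.

Every block has at least $a=4\gamma$ vertices, so at most $k/4$ of these sets are empty. By Observation 1,
$$\sum_B|\Gamma(B\setminus X)|\le\Delta\gamma k,$$
so at most $k/4$ of them have more than $4\Delta\gamma$ neighbours. Since $4\Delta\gamma\le M$, the remaining sets show that $\kappa\ge k/2$. □

### 3.4 Feasibility Oracle

The oracle is as follows.

1. Compute $\kappa$. If there is no heavy cell, try all tours and stop.
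2. Construct the groups and the edge set $R$.
3. For every set $F$ of at most $6\kappa$ edges, test whether $F$ is an admissible path system that links $\mathcal P(F)$. If so, return the cycle given by Lemma 5.
4. If no set passes the test, report that $G$ is not Hamiltonian.

*Proof of Theorem 3.* The running time is $n^{O(\kappa)}$, and every cycle returned is Hamiltonian. Suppose that $G$ is Hamiltonian and has a heavy cell. The path system of Lemma 2 links every partition of the groups. So there is an admissible $F$ that links $\mathcal P(F)$. Choose one of minimum size, and let $k=|\mathcal P(F)|$.

Lemma 6 gives an admissible $F'\subseteq F$ of size at most $2w+2k$ that links $\mathcal P(F)$. By (P2) it also links $\mathcal P(F')$, so minimality forces $F'=F$. Lemma 7 and (3.1) now give $|F|\le2w+2k\le6\kappa$. Hence Step 3 succeeds. □

To solve the BTSP we use the threshold approach of Edmonds and Fulkerson [8]. We call the oracle on $G_r$ for the distinct costs $r\ge\beta$ in increasing order, and return the first tour found. Take $\Delta=\lambda^3$ and $M$ as above. Lemma 1 and (2.1) give the following.

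**Corollary 1.** *An optimal tour of an instance with $n$ cities can be found in time $n^{O(\kappa_M(G_\beta))}$.*

Without any guessing, we still obtain a tour that nearly meets the lower bound.

**Corollary 2.** *In polynomial time one can find a tour with all costs at most $4\beta$, in which at most $6\kappa_M(G_\beta)$ edges cost more than $\beta$.*

*Proof.* Let $G=G_\beta$. By Lemma 7, $\mathcal P(\emptyset)$ has at most $2\kappa$ blocks. (It has none if there is no heavy cell.) For each block $B$, apply Lemma 5 to $G[B]$, with its inherited groups and matchings and with $F=\emptyset$. This gives a cycle through $B$.

Regard each loose vertex as a cycle of length one. We now have at most $3\kappa$ disjoint cycles covering $V$. Orient them, and let $\pi(v)$ be the successor of $v$.

Since $G$ is connected, it has a set $E_0$ of fewer than $3\kappa$ edges that becomes a spanning tree when these cycles are contracted. Each component of $E_0$ is a tree whose vertices lie on different cycles. By Sekanina's theorem [20], the vertices of a tree have a cyclic order $u_1,\dots,u_j$ in which consecutive vertices are at most three edges apart. Replace each arc $(u_i,\pi(u_i))$ by $(u_i,\pi(u_{i+1}))$, with indices modulo $j$. This merges the $j$ cycles, and each new arc costs at most $3\beta+\beta$.

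Do this for every component of $E_0$. Because $E_0$ is a tree on the original cycles, each step merges distinct current cycles, and one tour remains at the end. At most $2|E_0|\le6\kappa$ arcs were replaced. □

## 4 Analysis on Random Instances

For a vertex set $U$ of a graph $G$, let $f(U)$ be the number of components of $G[U]$. We write $\|Z\|_m=(\mathbb E|Z|^m)^{1/m}$.

**Theorem 4.** *Let $G$ be a graph on $N\ge3$ vertices with a $\Delta$-cell partition, let $0<\delta\le1/4$, and let $M,m\ge1$ be integers. Obtain $S$ by deleting each vertex independently with probability $\delta$. If $\Pr[f(S)\le1]\ge e^{-m}$, then*
$$\Pr\big[\kappa_M(G[S])>mL\big]\le e^{-m},\qquad\text{where }\ L=L(N,\delta)=150\,\Delta\,\delta^{-M}\big(4(\ln N)^{18\Delta}\big)^{M+1}.$$

The idea is as follows. If $G[S]$ has large fragility, then deleting a few more vertices creates many components. As these vertices are restored, the components must merge quickly, because components with small boundaries would survive and disconnect $G[S]$. The same reasoning applies at every higher deletion rate, and it forces the number of components above $N$.

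We make this precise with a differential inequality. The tools are standard in percolation theory: the Margulis–Russo formula, and sprinkling, which is applied to component counts in [4], for example.

Let $\xi_v$, $v\in V$, be independent and uniform on $[0,1]$. For $0\le s\le1/4$, put
$$S_s=\{v:\xi_v>\delta e^s\},$$
and take $S=S_0$. Then $S_s\subseteq S$, and the deletion probability $\delta e^s$ is less than $1/2$. Define
$$h(x)=(x+m)^m,\qquad g(x)=h'(x)=m(x+m)^{m-1},\qquad \Phi(s)=\mathbb E\,h(f(S_s)).$$
For $x\ge0$ we have
$$g(x)\le g(x+1)\le3g(x)\qquad\text{and}\qquad x\,g(x)\le m\,h(x).\tag{4.1}$$

### 4.1 Separating the Components

Fix $U\subseteq V$. For $v\notin U$, let $\nu_v$ be the number of components of $G[U]$ that contain a neighbour of $v$. Then
$$f(U+v)=f(U)+1-\nu_v.$$
If $\nu_v=1$, the component adjacent to $v$ is its *owner*. Define three sets of vertices outside $U$:

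- $D_0$ consists of those with $\nu_v=0$.
- $D_1$ consists of those that have an owner and are adjacent to a vertex outside $U$ with a different owner.
- $D_2$ consists of those with $\nu_v\ge2$.

Let $D=D_0\cup D_1\cup D_2$. For $1\le i\le f(U)$, let $A_i$ be the $i$th component of $G[U]$ together with the vertices outside $D$ that it owns. These sets partition $V\setminus D$ and are separated. So $\Gamma(A_i)\subseteq D$, and with $\ell_i=|\Gamma(A_i)|$, Observation 1 gives
$$\sum_i\ell_i\le\Delta|D|.\tag{4.2}$$

In the expectations below, $f$, $D$ and the $D_j$ are evaluated at $U=S_s$.

**Lemma 8.** *For $0<s\le1/4$, we have $\mathbb E[g(f)|D|]\le9\Phi'(s)+28m\Phi(s)$.*

*Proof.* Adding a vertex to $U$ does not decrease $\Pr[S_s=U]$. We use this twice.

First, map each pair $(U,v)$ with $v\in D_0(U)$ to $(U+v,v)$. This map is injective and increases $f$. The vertex $v$ is isolated in $G[U+v]$, and a graph has no more isolated vertices than components. By (4.1),
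$$\mathbb E[g(f)|D_0|]\le\mathbb E[g(f)f]\le m\Phi.\tag{4.3}$$

Second, for $z\in D_1(U)$, choose a neighbour $y\notin U$ of $z$ with a different owner, and map $(U,z)$ to $(U+y,z)$. We have $f(U+y)=f(U)$. The vertex $z$ is adjacent to exactly two components of $G[U+y]$, and in one of them its only neighbour is $y$. Thus $z\in D_2(U+y)$, and each pair has at most two preimages. Hence
$$\mathbb E[g(f)|D_1|]\le2\,\mathbb E[g(f)|D_2|].\tag{4.4}$$

Finally, the deletion probability $\delta e^s$ is its own derivative, so differentiating the product measure gives
$$\Phi'(s)=\mathbb E\sum_{v\notin S_s}\big(h(f)-h(f+1-\nu_v)\big).$$
By (4.1), a vertex of $D_2$ contributes at least $g(f-1)\ge g(f)/3$. A vertex of $D_0$ contributes at least $-g(f+1)\ge-3g(f)$. All other vertices contribute zero. Together with (4.3), this gives
$$\mathbb E[g(f)|D_2|]\le3\Phi'+9m\Phi.\tag{4.5}$$
Combining (4.3), (4.4) and (4.5) proves the lemma. □

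### 4.2 Restoring the Deleted Vertices

We need Talagrand's convex distance inequality [22, Theorem 4.1.1]. Let $\mathcal A$ be a nonempty family of subsets of $V$, and define
$$\rho(S)=\max_{\alpha\ge0,\ \sum_v\alpha_v^2\le1}\ \ \min_{U\in\mathcal A}\ \sum_{v\in S\triangle U}\alpha_v.$$
If $S$ contains the vertices independently, then $\mathbb E\exp(\rho(S)^2/4)\le1/\Pr[S\in\mathcal A]$.

Take $\mathcal A=\{U:f(U)\le1\}$. Under the hypothesis of Theorem 4, Markov's inequality gives $\Pr[\rho^2/4\ge m+x]\le e^{-x}$ for all $x\ge0$. A standard exponential variable has $m$-norm $(m!)^{1/m}\le m$, so
$$\|\rho(S)^2\|_m\le8m.\tag{4.6}$$

**Lemma 9.** *Under the hypothesis of Theorem 4, for $0<s\le1/4$,*
$$(10\Delta m)^m\ \ge\ s^m\,\Phi(s)\,\exp\left(-\frac{2\Delta s\,\mathbb E[g(f)|D|]}{\Phi(s)}\right).$$

*Proof.* Form the sets $A_i$ for $U=S_s$, and put
$$J=\{i:\Gamma(A_i)\cap S=\emptyset\},\qquad Y=\sum_{i\in J}\frac1{1+\ell_i}.$$
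We bound $\mathbb E(Y+m)^m$ from both sides.

*Upper bound.* Choose $v_i\in A_i\cap S_s$, and let $W_i=\{v_i\}\cup\Gamma(A_i)$. If $i\in J$ and a set $U$ agrees with $S$ on $W_i$, then $G[U]$ has a component inside $A_i$. Every $U\in\mathcal A$ therefore differs from $S$ on all but at most one of the sets $W_i$ with $i\in J$. Hence the weights
$$\alpha_v=\sum_{i\in J:\ v\in W_i}\frac1{1+\ell_i}$$
satisfy $\sum_{v\in S\triangle U}\alpha_v\ge Y-1$ for all $U\in\mathcal A$.

Each vertex lies in at most $\Delta$ of the sets $W_i$, and $|W_i|=1+\ell_i$. By Cauchy–Schwarz, $\sum_v\alpha_v^2\le\Delta Y$. If $Y\ge1$, it follows that
$$\rho(S)^2\ge\frac{(Y-1)^2}{\Delta Y}\ge\frac{Y-2}{\Delta}.$$
So $Y\le\Delta\rho(S)^2+2$ in all cases, and (4.6) gives
$$\|Y+m\|_m\le8\Delta m+2+m\le10\Delta m.$$

*Lower bound.* Given $S_s$, each vertex outside $S_s$ also lies outside $S$ with probability $e^{-s}$, independently of the others. Note that $1/(1+\ell)\ge se^{-s\ell}$, because $e^{s\ell}\ge1+s\ell\ge s(1+\ell)$. Therefore
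$$\begin{aligned}\mathbb E[Y+m\mid S_s]&=m+\sum_{i=1}^{f}\frac{e^{-s\ell_i}}{1+\ell_i}\\&\ge s\Big(m+\sum_{i=1}^fe^{-2s\ell_i}\Big)\\&\ge s(f+m)\exp\Big(-\frac{2\Delta s|D|}{f+m}\Big).\end{aligned}$$
The last step uses (4.2) and the arithmetic–geometric mean inequality for $f+m$ terms, $m$ of which equal 1.

Raise this to the power $m$ and take expectations. By the conditional Jensen inequality,
$$\mathbb E(Y+m)^m\ge s^m\,\mathbb E\Big[h(f)\exp\Big(-\frac{2\Delta sm|D|}{f+m}\Big)\Big].$$
Now apply Jensen's inequality to the exponential, under the probability measure with density $h(f)/\Phi(s)$. Since $m\,h(f)/(f+m)=g(f)$, we obtain the stated bound. □

### 4.3 Bounding the Fragility

*Proof of Theorem 4.* For $0<s\le1/4$, put
$$u(s)=\frac1m\ln\Phi(s)+\ln s-\ln(10\Delta m).$$
Then $u'=\Phi'/(m\Phi)+1/s$. Lemmas 9 and 8 give
$$u\le2\Delta s\Big(\frac{9\Phi'}{m\Phi}+28\Big)=18\Delta s\,u'+2\Delta(28s-9)\le18\Delta s\,u'.$$
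So $u(s)\,s^{-1/(18\Delta)}$ is nondecreasing. Since $f\le N$, we have $u(1/4)\le\ln N$. Hence
$$u(s)\le(4s)^{1/(18\Delta)}\ln N.$$
Now fix $s=\frac14(\ln N)^{-18\Delta}$. Then $u(s)\le1$, and so
$$\|f(S_s)\|_m\le\Phi(s)^{1/m}\le\frac{10e\Delta m}{s}.\tag{4.7}$$

Condition on $S$. Each vertex of $S$ is missing from $S_s$ independently, with probability
$$\sigma=\frac{\delta(e^s-1)}{1-\delta}\in[\delta s,\,1/2].$$
Take $\kappa=\kappa_M(G[S])$ disjoint sets as in Definition 3, and mark one vertex in each. For each set, with probability at least $\sigma^M(1-\sigma)$, the marked vertex lies in $S_s$ and none of the neighbours of the set in $G[S]$ does. In that case $G[S_s]$ has a component inside the set. Thus
$$\mathbb E[f(S_s)\mid S]\ge\tfrac12(\delta s)^M\kappa.$$
The conditional Jensen inequality and (4.7) give
$$\|\kappa\|_m\le20e\Delta m\,\delta^{-M}s^{-M-1}\le mL/e.$$
Markov's inequality for $\kappa^m$ completes the proof. □

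Theorem 4 concerns a fixed graph, whereas the threshold $\beta$ depends on the random instance. Monotonicity lets us pass from one to the other.

**Corollary 3.** *Fix $\lambda$ and $M$, and let $0<\varepsilon\le1/2$. For any sample or $\delta$-thinning, with probability at least $1-\varepsilon$,*
$$\kappa_M(G_\beta)\le\Lambda^{O(1)}\ln(1/\varepsilon).$$

*Proof.* Let $\Delta=\lambda^3$, and write $\kappa^*$ for the value of $\kappa_M(G_\beta)$ in the random instance. We first show that, for every $\delta$-thinning and every integer $m\ge1$,
$$\Pr[\kappa^*>mL(N,\delta)]\le2e^{-m}.\tag{4.8}$$

Suppose that all deletion probabilities equal $\delta$. Let $\widehat G_r$ be the threshold graphs of the instance before deletion, and let $S$ be the surviving set. The random variable $\beta$ takes finitely many values. Let $r_0$ be the least of them with $\Pr[\beta\le r_0]\ge e^{-m}$. Then $\Pr[\beta<r_0]<e^{-m}$.

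By Lemma 1 and the choice of $r_0$, Theorem 4 applies to $\widehat G_{r_0}$. When $\beta\ge r_0$, (2.1) gives $\kappa^*\le\kappa_M(\widehat G_{r_0}[S])$. This proves (4.8) in this case.

If city $v$ has deletion probability $q_v\ge\delta$, delete it first with probability $(q_v-\delta)/(1-\delta)$, and then with probability $\delta$. Condition on the first round. The bound (4.8) follows because $L$ increases with $N$. It is trivial if fewer than three cities remain. Taking $m=\lceil\ln(2/\varepsilon)\rceil$ proves the corollary for thinnings.

For a sample of size $n$, draw $2n$ cities from the distribution and delete each with probability $1/2$. Given the locations, this is a $\frac14$-thinning. Exactly $n$ cities survive with probability at least $1/(2n+1)$, and conditionally on this event they form a sample of size $n$. Hence a sample satisfies
$$\Pr[\kappa^*>mL(2n,1/4)]\le(4n+2)e^{-m}.$$
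Take $m=\lceil\ln((4n+2)/\varepsilon)\rceil$, which is $O(\Lambda\ln(1/\varepsilon))$. □

*Proof of Theorems 1 and 2.* Combine Corollary 3 with Corollaries 1 and 2, respectively. The logarithm of the number of cities is at most $\Lambda$. Since $\Lambda>4$, all constant factors can be absorbed into the exponent $C$. □

## 5 Some Variations

In this section we assume that NP does not have randomized quasi-polynomial algorithms.

### 5.1 The Ordinary TSP

**Observation 3.** *Theorem 1 fails for samples if the objective is the total length of the tour, even in the rectilinear plane.*

*Proof.* An induced subgraph of the square grid on $k$ points is Hamiltonian exactly when its points have a tour of length $k$. Deciding this is NP-complete [10]. A sample of size $k^2$ from the uniform distribution on these points contains all of them with probability at least $1-ke^{-k}$. Repeated points do not change the length of a shortest tour. □

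This reduction does not apply to the BTSP, because repeated points let the salesman pass through a location more than once.

### 5.2 General Metrics

**Theorem 5.** *There is a $\delta_0>0$ such that, under the assumption above, the following holds for every fixed $0<\delta\le\delta_0$. No quasi-polynomial algorithm can, for every instance with costs in $\{1,2\}$ whose cities are then deleted independently with probability $\delta$, return a tour of value less than twice the optimum with probability at least $1/2$.*

*Proof.* Let $\operatorname{pc}(K)$ be the least number of vertex-disjoint paths that cover a graph $K$. We use the hardness of the TSP with distances one and two [2, 17] in the following form. For some constant $0<\eta\le1$, given a graph $K$ on $n$ vertices and an integer $1\le\ell\le n$, it is NP-hard to distinguish $\operatorname{pc}(K)\le\ell$ from $\operatorname{pc}(K)\ge\ell+\eta n$.

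Add $j=\ell+\lceil\eta n/2\rceil$ new vertices, each adjacent to all other vertices. Give cost 1 to edges and cost 2 to non-edges. There are at most $3n$ cities. Let $\delta_0=\eta/20$. With probability $1-o(1)$, at most $\eta n/4$ cities are deleted.

In that event, let $K'$ be what remains of $K$, and let $j'\ge1$ be the number of surviving new vertices. A tour of value 1 exists exactly when $\operatorname{pc}(K')\le j'$. Each deletion changes $\operatorname{pc}(K)-j$ by at most one. So for large $n$ the optimal value is 1 in the first case and 2 in the second. An algorithm as described would distinguish the two cases with bounded error after a few repetitions. □

## 6 Conclusions

In bounded doubling dimension, the BTSP can be solved exactly in quasi-polynomial time, with high probability, on independent samples from any distribution and on any instance subjected to a fixed rate of random deletion. The proof has two parts. Hamiltonicity of a threshold graph can be decided by guessing a number of edges proportional to its fragility. And a threshold graph that has a reasonable chance of staying connected under random deletion is unlikely to be left with large fragility.

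Several questions remain. We have not obtained polynomial time, and we do not know whether it is possible for every distribution, even in the plane. Our exponent $C$ is very large, so the algorithm is not a practical rival to the heuristics of [14], and we prove nothing about the running time of those heuristics. Finally, Theorem 5 concerns small deletion rates only. It leaves open whether independent samples from an arbitrary metric space can be hard.
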